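# A short proof of asymptotic normality for missingness mechanisms estimated with latent factor instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKennan, Ober and Nicolae estimate a metabolite's non-ignorable missingness mechanism by the generalized method of moments, with principal components of the fully observed metabolites as instruments. Their main theorem says that this estimator is asymptotically normal and that its usual variance estimate is consistent. We give a short, self-contained proof under their assumptions. Given the complete data, the estimated instruments are constants and the weighted missingness residuals are independent and centered. Consequently an $n^{-1/4}$ error bound for the factors is enough, and that bound follows from a single trace calculation.

## 1. Introduction

A mass spectrometer is more likely to miss a metabolite when its concentration is low, so the probability that a value is recorded depends on the value itself. Wang, Shao and Kim [7] showed that such a mechanism can be estimated by the generalized method of moments (GMM) of Hansen [3] if an instrument is available, that is, a variable that predicts the value but has no further bearing on whether it is recorded. McKennan, Ober and Nicolae [5] obtain instruments from the principal components of the metabolites that have no missing values. Their Theorem S8.1, which underlies the method MetabMiss, shows that estimating the instruments leaves the limiting distribution unchanged.

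Related results are known in econometrics. Newey [6] treats estimated optimal instruments, and Bai and Ng [1] and Kapetanios and Marcellino [4] use estimated factors as instruments. However, those papers do not address this missing data model, whose inverse probability weights can be unbounded. The later work of Zhao et al. [9] refers to [5] for the theory of the estimated mechanism, and we know of no proof other than the original. That proof passes through seven lemmas and an intermediate theorem. It uses a random matrix norm bound, a first-order expansion of the sample eigenvectors, a coupling and truncation argument for the weights, and stochastic equicontinuity.

The proof given here needs none of these, for three reasons.

(a) Conditioning on the complete data gives an exact formula for the mean squared error that the estimated instruments add to the moment equations. Only the size of the factor error enters, so no expansion is needed.

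(b) The required size is so generous that the elementary inequality $\|E\|^4\le \operatorname{Tr}\{(E^TE)^2\}$ controls the noise matrix.

(c) One envelope for the weights reduces everything else to Hölder's inequality and the classical limit theorems.

The conditional variance argument in (a) is familiar from sample splitting; see Chernozhukov et al. [2]. Here the missing data model supplies the conditional independence, so no splitting is needed. The authors of [5] also condition on the complete data, to show that different metabolites have uncorrelated moments. We keep two of their observations: the derivatives of the link function are bounded by a multiple of the link, and the largest squared weight is $o_P(n^{1/2})$. The closing linearization is the standard one from [3].

Section 2 states the problem and Section 3 outlines the argument. Sections 4 and 5 contain the estimates, and Section 6 proves the theorem.

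## 2. Notation and problem set-up

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, which is also the norm meant in $O_P$ and $o_P$ statements, and $\|\cdot\|_F$ for the Frobenius norm. The projection onto the column space of $Z$ is $P_Z$, and $P_Z^\perp=I-P_Z$. We put $s^-=\max(-s,0)$. Positive constants $c,C$ may change from line to line, but depend on neither $n$ nor the sample index $i$. The relation $a\asymp b$ means $cb\le a\le Cb$. Limits are taken as $n\to\infty$.

### 2.2. The model for the data

The log-intensity of metabolite $g$ in sample $i\le n$ is
$$y_{gi}=z_i^Tb_g+\xi_i^T\ell_g+e_{gi},$$
where $b_g$ and $\ell_g$ are non-random. The observed covariates $z_i\in\mathbb R^t$, $1\le t\le3$, are the rows of $Z$, and the latent factors $\xi_i\in\mathbb R^K$ are the rows of $\Xi$. (In [5] the factor matrix is $ZA+\Xi$; we absorb $A\ell_g$ into $b_g$.) A non-random set $\mathcal S$ of $p_s$ metabolites is fully observed. Its data, loading and error matrices are $Y_{\mathcal S}\in\mathbb R^{p_s\times n}$, $L\in\mathbb R^{p_s\times K}$ and $E\in\mathbb R^{p_s\times n}$.

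Let $\mathcal F$ be the $\sigma$-field generated by $\Xi$ and all the $y_{gi}$, whether observed or not. Given $\mathcal F$, the indicators $r_{gi}$ that $y_{gi}$ is observed are independent, with
$$\mathbb P(r_{gi}=1\mid\mathcal F)=\pi_{gi}=\Psi\{\alpha_g(y_{gi}-\delta_g)\},\qquad \alpha_g>0,\quad g\notin\mathcal S. \tag{2.1}$$
Fix $g\notin\mathcal S$ and drop the subscript $g$. The parameters of this metabolite and the law of $(\xi_1,e_1)$ do not vary with $n$.

**Assumption 2.1.**

(i) $Z$ is non-random with uniformly bounded entries, and $n^{-1}Z^TZ$ has a positive definite limit.

(ii) $n=O(p_s)$.

(iii) $\Lambda_n=p_s^{-1}L^TL$ is diagonal with non-increasing entries and tends to $\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. For some $K_{\rm miss}\le K$ we have $\lambda_1>\dots>\lambda_{K_{\rm miss}}>\lambda_{K_{\rm miss}+1}$, where $\lambda_{K+1}=0$.

(iv) The $\xi_i$ are i.i.d. with mean zero, covariance $I_K$ and finite eighth moments.

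(v) The errors of all metabolites are mutually independent and independent of $\Xi$. They have mean zero and uniformly bounded fourth moments, and are identically distributed within each metabolite.

**Assumption 2.2.** The link $\Psi:\mathbb R\to(0,1)$ is a strictly increasing $C^2$ distribution function with $\Psi'$ and $\Psi''$ bounded, and there are $a,\nu,\tau,\kappa>0$ with the following properties.

(i) On some left half-line, $\Psi(s)=\{1+R(s)\}\psi(s)$, where $\psi(s)$ is either $a|s|^{-\nu}$ or $ae^{\nu s}$. There $R'$ and $R''$ are bounded, and $R(s)\to0$ as $s\to-\infty$.

(ii) $\mathbb E\big[\Psi\{(\alpha+\tau)(y_1-\delta)\}^{-(3+\kappa)}\big]<\infty$.

### 2.3. The estimator

Let $(\hat\xi_{1j},\dots,\hat\xi_{nj})^T$ be $n^{1/2}$ times the $j$th right singular vector of $Y_{\mathcal S}P_Z^\perp$. For fixed distinct indices $j_1,\dots,j_{3-t}\le K_{\rm miss}$, the true and estimated instruments are
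$$u_i=(z_i^T,\xi_{ij_1},\dots,\xi_{ij_{3-t}})^T,\qquad \hat u_i=(z_i^T,\hat\xi_{ij_1},\dots,\hat\xi_{ij_{3-t}})^T.$$
Put $x_i=(y_i,1)^T$, $\theta_0=(\alpha,-\alpha\delta)^T$ and $d_i(\theta)=1-r_i/\Psi(\theta^Tx_i)$. Define
$$\bar h(\theta)=\frac1n\sum_{i=1}^n d_i(\theta)\hat u_i,\qquad \Gamma(\theta)=\nabla_\theta\bar h(\theta),\qquad \hat\Sigma(\theta)=\frac1n\sum_{i=1}^n d_i(\theta)^2\hat u_i\hat u_i^T.$$
Let $\tilde h,\tilde\Gamma,\tilde\Sigma$ be the same functions with $u_i$ in place of $\hat u_i$, and set
$$M_n=\nabla_\theta\,\mathbb E\tilde h(\theta)\big|_{\theta=\theta_0},\qquad \Sigma_n=\mathbb E\tilde\Sigma(\theta_0),\qquad V_n=(M_n^T\Sigma_n^{-1}M_n)^{-1}.$$
Lemma 5.1 shows that $M_n$ exists and that $\Sigma_n$ is invertible for large $n$.

**Assumption 2.3.** $M_n^TM_n\succeq cI_2$.

**Remark 2.1.** Assumptions 2.1–2.3 are implied by Assumptions S6.1, S7.1 and S8.1 of [5]. The last of these is stated in the coordinates $(\alpha,\delta)$, which is equivalent because $(\alpha,\delta)\mapsto(\alpha,-\alpha\delta)$ is a diffeomorphism on $\alpha>0$.

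The first-step estimate $\hat\theta^{(1)}$ is a minimum of $\bar h^TW_1\bar h$, and the second-step estimate $\hat\theta$ is a minimum of $\bar h^TW_2\bar h$, where
$$W_1=\Big(\frac1n\sum_{i=1}^n\hat u_i\hat u_i^T\Big)^{-1},\qquad W_2=\hat\Sigma(\hat\theta^{(1)})^{-1}.$$
With $\hat V=\{\Gamma(\hat\theta)^TW_2\Gamma(\hat\theta)\}^{-1}$, the conclusion of [5, Theorem S8.1] is
$$n^{1/2}\hat V^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N_2(0,I_2),\qquad \|\hat VV_n^{-1}-I_2\|=o_P(1). \tag{2.2}$$

**Remark 2.2.** The minima here are local minima that converge to $\theta_0$, which are the ones selected in the proof in [5]. Section 6.2 shows that this selection cannot be avoided.

**Remark 2.3.** Reversing the sign of a singular vector changes neither objective function, nor $\hat V$. We may therefore choose the signs in any $\mathcal F$-measurable way.

## 3. A road map of the proof

Let $\Delta_i=\hat u_i-u_i$. These vectors are $\mathcal F$-measurable. By (2.1), given $\mathcal F$ the $d_i(\theta_0)$ are independent with mean zero and variance $\pi_i^{-1}-1$. Hence
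$$\mathbb E\big\{n\|\bar h(\theta_0)-\tilde h(\theta_0)\|^2\,\big|\,\mathcal F\big\}=\frac1n\sum_{i=1}^n(\pi_i^{-1}-1)\|\Delta_i\|^2. \tag{3.1}$$
Section 4 shows that $\sum_i\|\Delta_i\|^2=O_P(n^{1/2})$ and $\max_i\pi_i^{-1}=O_P(n^{1/3})$, so (3.1) tends to zero. This is the only comparison that must be accurate on the scale $n^{-1/2}$. For $\Gamma$ and $\hat\Sigma$ we need only consistency, which Section 5 obtains from the Cauchy–Schwarz inequality.

## 4. Bounding the instrument errors and the weights

### 4.1. The instruments

We use the following form of the Davis–Kahan inequality [8]. Let $S,\hat S$ be symmetric matrices, and let $v,\hat v$ be unit eigenvectors for their $j$th largest eigenvalues, with $v^T\hat v\ge0$. If the $j$th eigenvalue $\lambda$ of $S$ is at distance at least $\rho>0$ from all the others, then
$$\|\hat v-v\|\le 2^{3/2}\|\hat S-S\|/\rho. \tag{4.1}$$
Indeed, Weyl's inequality gives $\|(S-\lambda I)\hat v\|\le2\|\hat S-S\|$. So the part of $\hat v$ orthogonal to $v$ has norm at most $2\|\hat S-S\|/\rho$, and $\|\hat v-v\|$ is at most $2^{1/2}$ times that norm.

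**Lemma 4.1.** *Under Assumption 2.1, there is an $\mathcal F$-measurable choice of signs for which $\sum_i\|\Delta_i\|^2=O_P(n^{1/2})$.*

*Proof.* We have
$$\mathbb E\|E\|^4\le\mathbb E\operatorname{Tr}\{(E^TE)^2\}=\sum_{g,g'\in\mathcal S}\ \sum_{i,i'\le n}\mathbb E(e_{gi}e_{gi'}e_{g'i}e_{g'i'})\le Cnp_s(n+p_s),$$
since a term vanishes unless $g=g'$ or $i=i'$. Thus $(np_s)^{-1/2}E=O_P(n^{-1/4})$.

By Chebyshev's inequality, $n^{-1}\Xi^T\Xi=I_K+O_P(n^{-1/2})$. So with probability tending to one $Q=\Xi(\Xi^T\Xi)^{-1/2}$ is defined and has orthonormal columns. Since $\mathbb E\|P_Z\Xi\|_F^2\le tK$, both $n^{-1/2}\Xi$ and $n^{-1/2}P_Z^\perp\Xi$ equal $Q+O_P(n^{-1/2})$. It follows that
$$H=(np_s)^{-1/2}Y_{\mathcal S}P_Z^\perp=(np_s)^{-1/2}(L\Xi^T+E)P_Z^\perp=p_s^{-1/2}LQ^T+O_P(n^{-1/4}),$$
and hence $H^TH=Q\Lambda_nQ^T+O_P(n^{-1/4})$.

For $j\le K_{\rm miss}$, the $j$th eigenvector of $Q\Lambda_nQ^T$ is the $j$th column of $Q$, and its eigenvalue gap is bounded away from zero for large $n$. Choose the sign of the $j$th right singular vector of $H$ so that its inner product with this column is non-negative. By (4.1), it is within $O_P(n^{-1/4})$ of that column, and so of the $j$th column of $n^{-1/2}\Xi$. Therefore $\sum_i(\hat\xi_{ij}-\xi_{ij})^2=O_P(n^{1/2})$. ∎

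We use these signs from now on.

### 4.2. The weights

Write $y_i=\mu_i+\varepsilon_i$, where the $\mu_i=z_i^Tb$ are uniformly bounded and the pairs $(\xi_i,\varepsilon_i)$ are i.i.d. Let $\Theta_0$ be the closed ball about $\theta_0$ of radius $\eta=\min(\alpha,\tau)/2$, and define the envelope
$$B_i=1+\sup_{\theta\in\Theta_0}\frac{r_i}{\Psi(\theta^Tx_i)}.$$

**Lemma 4.2.** *Under Assumptions 2.1 and 2.2, $\mathbb EB_i^{4+\kappa}\le C$, and on $\Theta_0$,*
$$|d_i|\le B_i,\qquad \|\nabla d_i\|\le CB_i\|x_i\|,\qquad \|\nabla^2d_i\|\le CB_i\|x_i\|^2. \tag{4.2}$$

*Proof.* Applying the product rule to $\Psi=(1+R)\psi$ gives $|\Psi'|+|\Psi''|\le C\Psi$ on a left half-line. The same holds on the rest of $\mathbb R$, where $\Psi$ is bounded away from zero. So the first two derivatives of $1/\Psi$ are at most $C/\Psi$ in absolute value, which gives (4.2).

Let $\phi(v)=(1+v)^\nu$ if the tail is polynomial and $\phi(v)=e^{\nu v}$ if it is exponential. Then $1/\Psi(s)\asymp\phi(s^-)$ on $\mathbb R$. A bounded shift of its argument changes $\phi$ by a bounded factor, so
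$$1/\Psi(\theta^Tx_i)\asymp\phi(\theta_1\varepsilon_i^-) \tag{4.3}$$
uniformly for $\theta=(\theta_1,\theta_2)^T$ in any compact subset of $(0,\infty)\times\mathbb R$. Because $\mathbb E(r_i\mid\mathcal F)=\Psi(\theta_0^Tx_i)$,
$$\mathbb E\{(B_i-1)^{4+\kappa}\mid\mathcal F\}\le C\,\frac{\phi\{(\alpha+\eta)\varepsilon_i^-\}^{4+\kappa}}{\phi(\alpha\varepsilon_i^-)}\le C\phi\{(\alpha+\tau)\varepsilon_i^-\}^{3+\kappa}.$$
In the polynomial case, the last two expressions both have order $(1+\varepsilon_i^-)^{\nu(3+\kappa)}$. In the exponential case, the last inequality holds because $(4+\kappa)\eta\le(3+\kappa)\tau$. The mean of the final expression does not depend on $i$ or $n$, and it is finite by (4.3) and Assumption 2.2(ii). ∎

If non-negative variables $X_i$ satisfy $\mathbb EX_i^q\le C$, then $\mathbb E\max_{i\le n}X_i^q\le Cn$. Since $\mathbb E\pi_i^{-3}=\mathbb E(r_i/\pi_i)^4\le\mathbb EB_i^4$, the lemma yields
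$$\max_i\pi_i^{-1}=O_P(n^{1/3}),\qquad \max_iB_i^2=O_P(n^{2/(4+\kappa)})=o_P(n^{1/2}). \tag{4.4}$$

## 5. Approximating the sample moments

### 5.1. When the factors are known

**Lemma 5.1.** *Under Assumptions 2.1 and 2.2, the matrices $M_n$, $\Sigma_n$ and $\Sigma_n^{-1}$ exist and are bounded for large $n$. Moreover,*
$$n^{1/2}\Sigma_n^{-1/2}\tilde h(\theta_0)\xrightarrow{d}N_3(0,I_3), \tag{5.1}$$
$$\|\tilde\Gamma(\theta)-M_n\|+\|\tilde\Sigma(\theta)-\Sigma_n\|\le o_P(1)+O_P(1)\|\theta-\theta_0\|,\qquad\theta\in\Theta_0, \tag{5.2}$$
*where the $o_P(1)$ and $O_P(1)$ terms do not depend on $\theta$.*

*Proof.* Each of $\tilde h,\tilde\Gamma,\tilde\Sigma$ is an average of independent terms. The variables $B_i$ and $\|x_i\|$ are bounded in $L^4$, and $\|u_i\|$ is bounded in $L^8$. By (4.2) and Hölder's inequality we have the following bounds on $\Theta_0$.

| The $i$th term of | has norm at most $C$ times | which is bounded in |
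|---|---|---|
| $\tilde h$ | $B_i\lVert u_i\rVert$ | $L^{8/3}$ |
| $\tilde\Gamma$ | $B_i\lVert x_i\rVert\lVert u_i\rVert$ | $L^{8/5}$ |
| $\tilde\Sigma$ | $B_i^2\lVert u_i\rVert^2$ | $L^{4/3}$ |
| $\nabla\tilde\Gamma$ | $B_i\lVert x_i\rVert^2\lVert u_i\rVert$ | $L^{8/7}$ |
| $\nabla\tilde\Sigma$ | $B_i^2\lVert x_i\rVert\lVert u_i\rVert^2$ | $L^1$ |

Row 2 permits differentiation under the expectation, so $M_n=\mathbb E\tilde\Gamma(\theta_0)$. Rows 2 and 3 show that $M_n$ and $\Sigma_n$ are bounded. They also give (5.2) at $\theta=\theta_0$, by the weak law for independent variables bounded in some $L^q$ with $q>1$. By rows 4 and 5 and Markov's inequality, $\tilde\Gamma$ and $\tilde\Sigma$ have $O_P(1)$ Lipschitz constants on $\Theta_0$. This proves (5.2).

To bound $\Sigma_n$ from below, let $\bar\mu$ be a constant upper bound for the $\mu_i$. Then
$$\mathbb E\{d_i(\theta_0)^2\mid\mathcal F\}\ge1-\pi_i\ge\omega(\varepsilon_i),\qquad\text{where }\ \omega(s)=1-\Psi\{\alpha(\bar\mu+s-\delta)\}>0.$$
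The quadratic form $\mathbb E(s+w^T\xi_1)^2=s^2+\|w\|^2$ in $(s,w)\in\mathbb R^{1+K}$ is positive definite. As $\omega>0$, so is the form $\mathbb E\{\omega(\varepsilon_1)(s+w^T\xi_1)^2\}$, which is therefore at least $c$ times the first. Every linear combination of the entries of $u_i$ can be written $s+w^T\xi_i$. Hence
$$\Sigma_n\succeq\frac cn\sum_{i=1}^n\mathbb E(u_iu_i^T)=c\operatorname{diag}(n^{-1}Z^TZ,\,I_{3-t}),$$
and $\Sigma_n^{-1}$ is bounded for large $n$.

Finally, the terms of $\tilde h(\theta_0)$ are centered and $n^{1/2}\tilde h(\theta_0)$ has covariance $\Sigma_n$. Row 1 and Lyapunov's central limit theorem give (5.1). ∎

### 5.2. When the factors are estimated

**Lemma 5.2.** *Under Assumptions 2.1 and 2.2, $\bar h(\theta_0)-\tilde h(\theta_0)=o_P(n^{-1/2})$, and (5.1) and (5.2) hold with $\bar h,\Gamma,\hat\Sigma$ in place of $\tilde h,\tilde\Gamma,\tilde\Sigma$.*

*Proof.* By Lemma 4.1 and (4.4), the right side of (3.1) is $O_P(n^{-1/6})$. For any $\epsilon>0$, Markov's inequality then shows that $\mathbb P\{n^{1/2}\|\bar h(\theta_0)-\tilde h(\theta_0)\|>\epsilon\mid\mathcal F\}$ tends to zero in probability. Its mean tends to zero by bounded convergence. This proves the first claim and transfers (5.1).

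Lemma 4.1 and (4.4) also give $D^2:=n^{-1}\sum_iB_i^2\|\Delta_i\|^2=o_P(1)$. By (4.2) and the Cauchy–Schwarz inequality,
$$\sup_{\Theta_0}\|\Gamma-\tilde\Gamma\|\le CD\Big(\frac1n\sum_i\|x_i\|^2\Big)^{1/2},\qquad \sup_{\Theta_0}\|\hat\Sigma-\tilde\Sigma\|\le D^2+2D\Big(\frac1n\sum_iB_i^2\|u_i\|^2\Big)^{1/2}.$$
Both averages have bounded means, so both suprema are $o_P(1)$. This transfers (5.2). ∎

## 6. The limiting distribution of the two-step estimator

### 6.1. The main theorem

By a *consistent sequence of minima* of a random function we mean random points that tend to $\theta_0$ in probability and are local minimizers with probability tending to one.

**Theorem 6.1** (McKennan, Ober and Nicolae [5, Theorem S8.1]). *Let Assumptions 2.1–2.3 hold.*

*(i) The function $\bar h^TW_1\bar h$ has a consistent sequence of minima.*

*(ii) Let $\hat\theta^{(1)}$ be any such sequence, or any other sequence tending to $\theta_0$ in probability. Then $\bar h^TW_2\bar h$ has a consistent sequence of minima, and every such sequence $\hat\theta$ satisfies (2.2).*

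*Proof.* We start from the identity
$$\bar h(\theta)=\bar h(\theta_0)+G(\theta)(\theta-\theta_0),\qquad G(\theta)=\int_0^1\Gamma\{\theta_0+s(\theta-\theta_0)\}\,ds. \tag{6.1}$$
By Lemma 5.2, $\|G(\theta)-M_n\|\le o_P(1)+O_P(1)\|\theta-\theta_0\|$ uniformly on $\Theta_0$.

*Existence.* Let $W$ be a random symmetric matrix whose eigenvalues lie in $[c,C]$ with probability tending to one. Let $\check\theta$ be the lexicographically first minimizer of $\|W^{1/2}\bar h(\theta)\|$ on the ball $\|\theta-\theta_0\|\le n^{-1/4}$. Then $G(\check\theta)=M_n+o_P(1)$. By (6.1) and Assumption 2.3, with probability tending to one,
$$c\|\check\theta-\theta_0\|\le\|W^{1/2}\{\bar h(\check\theta)-\bar h(\theta_0)\}\|\le2\|W^{1/2}\bar h(\theta_0)\|=O_P(n^{-1/2}).$$
So $\check\theta$ is interior to the ball with probability tending to one, and is a consistent sequence of minima of $\bar h^TW\bar h$.

This applies to $W_1$, because $W_1^{-1}=\operatorname{diag}(n^{-1}Z^TZ,I_{3-t})+o_P(1)$ by Lemma 4.1 and the law of large numbers. It applies to $W_2$, because $W_2^{-1}=\Sigma_n+o_P(1)$ by Lemma 5.2.

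*Distribution.* Let $\hat\theta$ be any consistent sequence of minima of $\bar h^TW_2\bar h$. With probability tending to one it satisfies the first-order condition
$$\Gamma(\hat\theta)^TW_2\{\bar h(\theta_0)+G(\hat\theta)(\hat\theta-\theta_0)\}=0.$$
Here $\Gamma(\hat\theta)$ and $G(\hat\theta)$ both equal $M_n+o_P(1)$, and $W_2=\Sigma_n^{-1}+o_P(1)$. The matrices $V_n$ and $V_n^{-1}$ are bounded by Lemma 5.1 and Assumption 2.3. Hence $\hat V=V_n+o_P(1)$, which gives the second half of (2.2). Solving the first-order condition gives
$$n^{1/2}\hat V^{-1/2}(\hat\theta-\theta_0)=-A_n\zeta_n+o_P(1), \tag{6.2}$$
where
$$A_n=V_n^{1/2}M_n^T\Sigma_n^{-1/2},\qquad \zeta_n=n^{1/2}\Sigma_n^{-1/2}\bar h(\theta_0)\xrightarrow{d}N_3(0,I_3).$$
The $A_n$ are non-random and $A_nA_n^T=I_2$. Every subsequence thus has a further subsequence along which $A_n$ converges, and along it (6.2) tends to $N_2(0,I_2)$. This proves the first half of (2.2). ∎

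The proof also covers the identity matrix as first-step weight, which is the choice in Section 4.3 of [5]. The two companion results used there follow from (6.2).

**Corollary 6.1.** *In Theorem 6.1(ii), $n\bar h(\hat\theta)^TW_2\bar h(\hat\theta)\xrightarrow{d}\chi_1^2$. For any fixed finite set of metabolites satisfying the assumptions, the standardized estimators in (2.2) converge jointly to independent $N_2(0,I_2)$ vectors.*

*Proof.* By (6.1) and (6.2), $n^{1/2}W_2^{1/2}\bar h(\hat\theta)=(I_3-A_n^TA_n)\zeta_n+o_P(1)$, and $I_3-A_n^TA_n$ is an orthogonal projection of rank one. The subsequence argument gives the first claim.

By (2.1), the vectors $\tilde h(\theta_0)$ of distinct metabolites are uncorrelated. Lyapunov's theorem for the stacked vector, together with Lemma 5.2, shows that the corresponding $\zeta_n$ are jointly standard normal in the limit. Now apply (6.2) and the subsequence argument again. ∎

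### 6.2. Why the minima must be selected

The following example is not used in the proof. It shows that the selection in Remark 2.2 belongs to the theorem and is not a restriction of our method.

Take $\Psi$ logistic, $z_i=1$, $K=3$, $K_{\rm miss}=2$ and $e_i=0$, and let $y_i$ take the values $-1,0,1$. Consider two models.

| Model | Probabilities of $y_i=-1,0,1$ | $1/\pi_i$ | $\theta_0^T$ |
|---|---|---|---|
| I | $(10,10,10)/30$ | $1+2(1/2)^{y_i}$ | $(\log2,-\log2)$ |
| II | $(7,10,13)/30$ | $1+2(4/5)^{y_i}$ | $(\log\frac54,-\log2)$ |

In each model let $\xi_{i1}$ be $y_i^2$ standardized, $\xi_{i2}$ an independent standard normal, and $\xi_{i3}$ the standardized residual of $y_i$ on $(1,y_i^2)$. Give both models the same $n$ fully observed metabolites, with $\Lambda_n=\operatorname{diag}(2,1,0)$ and standard normal errors. Assumptions 2.1 and 2.2 hold.

An invertible linear map takes $u_i$ to $(1-y_i^2,y_i^2,\xi_{i2})^T$. In this basis $\Sigma_n$ is diagonal, and the rows of $M_n$ are
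$$(0,m_0),\qquad(m_1-m_{-1},\,m_1+m_{-1}),\qquad(0,0),$$
where $m_k=\mathbb P(y_i=k,r_i=0)$. Since $m_0=2/9$ and $|m_1-m_{-1}|=1/10$ in both models, Assumption 2.3 holds too.

In both models $\mathbb P(y_i=0)=1/3$, and $\mathbb P(y_i=k,r_i=1)$ equals $1/15,1/9,1/6$ for $k=-1,0,1$. So $(y_i^2,r_i,r_iy_i)$, and with it the whole observed data set, has the same law under I and II. No rule that chooses among the minima using only the observed data, such as taking a global minimum, can be consistent in both.

Nor can the first step be an arbitrary local minimum. Under Model I, the construction in Theorem 6.1 also yields first-step minima that tend to the parameter of Model II. With these, the second diagonal entry of $W_2^{-1}$ in the above basis tends to $383/300$, whereas that of $\Sigma_n$ is $5/3$. Given the form of $M_n$, the second half of (2.2) then fails for every consistent $\hat\theta$. Since (2.2) implies consistency, no $\hat\theta$ satisfies it.

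## 7. Discussion

The proof uses two facts about the estimated factors: they are functions of the complete data, and their total squared error is $O_P(n^{1/2})$. Theorem 6.1 therefore holds for any factor estimator with these properties. Like the theorem in [5], it assumes that the metabolites in $\mathcal S$ are fully observed, whereas MetabMiss allows them a small fraction of missing values in practice. Identity (3.1) remains valid for a fixed $\mathcal S$ if their missingness indicators are added to $\mathcal F$. Extending the theorem to that setting would thus require only a substitute for Lemma 4.1.
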